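# Go with one of each kind: an instance-optimal local algorithm for random layered search graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random search graphs that Dimitriou and Impagliazzo build from a prescribed tree decomposition. We assume at most $n$ layers, each large but of size at most $2^n$, and mean up and down degrees at most $n$. No balance between the layers is assumed. We give one local algorithm which, without being told the tree, reaches in $(nT)^{O(1)}$ queries any value that a local algorithm designed for that tree reaches in $T$ queries. This bound counts queries only.

If every non-leaf layer has mean down degree at least one, and layers are quasi-polynomially large, a second algorithm does the same in time $(nT)^{O(\log n)}$. Its time is polynomial for trees of bounded Strahler number. Under the same degree assumption we characterize, up to a polynomial, the layers that local algorithms can reach.

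## 1 Introduction

A local optimization heuristic moves particles through a graph of solutions and decides which of them deserve further effort. Simulated annealing, tempering and population methods make this decision in different ways. When one of them fails, we would like to know whether the problem is hard for local search or the heuristic was badly chosen.

Dimitriou and Impagliazzo [DI96] proposed a setting in which to ask this. They described a search graph by a tree of layers, and analyzed a version of the "Go with the winners" algorithm of Aldous and Vazirani [AV94] on random graphs with a given tree. Their main hypothesis is *balance*: each layer holds an inverse polynomial share of its level. They asked for a minimal set of conditions, and whether their conditions are necessary for other local algorithms. Related lower bounds on the weights of modes appear in later analyses of particle methods [Sch12, MS22, LSG24], and tempering is known to be slow without one [WSH09].

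We show that on these graphs, when the layers are large, the choice of heuristic costs at most a polynomial in queries. One algorithm competes with all local algorithms on every tree of polynomial size, balanced or not. Its competitors may know the tree and use unlimited computation. The algorithm designs tests that sort particles into kinds, and it keeps one offspring of each kind. Under a degree condition we obtain quasi-polynomial running time, and we find the condition that replaces balance: a layer has to compete only with the siblings that cannot be told apart from it.

Luby, Sinclair and Zuckerman [LSZ93] found a universal strategy for algorithms that can be restarted but not cloned. Azarmehr, Behnezhad, Ghafari and Sudan [ABGS26] study hidden Markov chains with rewinding, and explain how these model the exploration of random graphs. Our intermediate model is a tree-shaped version of theirs. They distinguish two states of a *known* chain in time polynomial in the optimum, with an exponent linear in the number of states. Here the tree is unknown, the task is search, and the exponent for queries is an absolute constant. Hidden Markov models can be learned from conditional samples [KKMZ23, LM24], but accuracy in total variation says nothing about the exponentially unlikely states that a search must find.

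Several ingredients are borrowed. Protecting kinds is the niching of genetic algorithms [GR87]. Refining classes by tests goes back to [An87, LS91] and is used in [ABGS26]. We also use the halving argument [Li88], minimum distance estimation [DL01], and random rounding as in [ILPS22].

## 2 Go with one of each kind strategy

We first describe the strategy in an abstract setting. A *hidden tree* $H$ over a finite alphabet $\Sigma$ is a rooted tree with at most $K$ nodes. Each node $u$ has a probability distribution on $\Sigma\cup\mathrm{Child}(u)$, and $p(c)$ denotes the probability of the child $c$.

An algorithm starts with one particle at the root. A *probe* of a particle at $u$ makes an independent draw from the distribution of $u$. If a symbol is drawn, it is reported. If a child is drawn, a new particle is created there, and the algorithm learns only that it has a new particle. The probed particle stays where it is. The algorithm cannot see whether two particles are at the same node.

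A set $V$ of nodes is *$(T,\epsilon)$-closed* if every algorithm with $T$ probes, even one designed for $H$, creates a particle outside $V$ with probability at most $\epsilon$. Our goal is to occupy a closed set.

Suppose a map $\kappa$ gives each node a *kind*, and that we can determine the kind of a particle. Let $\eta\le1/2$ and $R=\lceil\eta^{-1}\ln(K/\eta)\rceil$.

**"Go with one of each kind" descent from a particle $x$**

- Keep $x$ and probe it $R$ times.
- Among the new particles, select the first of each kind. Descend from every selected particle.

Kept particles are at distinct nodes, so there are at most $K$ of them. Let $v_0,\dots,v_j$ be a path from the node of $x$. Let $q_i$ be the total probability of the children of $v_{i-1}$ that have the kind of $v_i$. Then

$$\Pr[\text{a particle at }v_j\text{ is kept}]=\prod_{i=1}^j\frac{p(v_i)}{q_i}\bigl(1-(1-q_i)^R\bigr).\tag{1}$$

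Write $\rho(v_j)=\prod_i p(v_i)/q_i$. If every $p(v_i)\ge\eta$, then (1) is at least $(1-\eta)\rho(v_j)$. Taking $v_0$ to be the root, call $v_j$ *easy* if every $p(v_i)\ge\eta$ and $\rho(v_j)\ge\eta$. Thus

$$N=\lceil 2\eta^{-1}\ln(K/\zeta)\rceil$$

descents from the root occupy all easy nodes, except with probability $\zeta$.

If siblings of the same kind are indistinguishable, no algorithm can choose among them better than the descent does. The difficulty is to find such kinds. Classifying a particle by classifying many of its children, recursively, has cost exponential in the depth.

Section 3 describes the search graphs, and Section 4 reduces them to hidden trees. Sections 5 and 6 give two ways to find the kinds. Section 7 gives the condition that replaces balance, and Section 8 makes a comparison with "Go with the winners".

## 3 Assumptions

A *shape* $\mathcal S$ is a rooted tree whose nodes are disjoint sets of solutions, called *layers*, together with integers $e(d)\ge3$. Solutions at depth $d$ have value $d$, so "down" means better.

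As in [DI96, Section 4], every solution of value $d\ge1$ picks $e(d)$ neighbors independently and uniformly in its parent layer. Solutions receive uniformly random distinct names. Call the resulting graph $G(\mathcal S)$. For a child $D$ of $C$, with $D$ at depth $d$, put

$$\lambda(D)=e(d)\,|D|/|C|,\qquad \mu(C)=\sum_{D\in \mathrm{Child}(C)}\lambda(D).$$

So $\mu(C)$ is the mean down degree in $C$.

A *local algorithm* has two types of query. It may ask for a uniformly random solution of the root layer. It may also ask for the neighbors of any solution it has seen, which are listed with their values in random order. Its memory and computation are unrestricted. Probabilities are over both the graph and the algorithm.

We use the following conditions.

1. The shape is *$n$-bounded*: it has at most $n$ layers, each of size at most $2^n$, and all $e(d)$ and $\mu(C)$ are at most $n$.
2. Every layer is large compared with the number of queries. Each theorem states the bound.
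3. Only where stated, the shape is *fertile*: $\mu(C)\ge1$ for every non-leaf layer.

Fertility is a layer-by-layer form of Condition 4 of [DI96]. We never assume their Condition 1 (balance) or their Condition 3 (shrinking layers).

The *Strahler number* of a leaf is 1. If the largest Strahler number among the children of a node is $r$, the node has number $r$ when only one child attains it, and $r+1$ otherwise. A tree has the number of its root. For a tree with $n$ nodes this is at most $1+\log_2n$.

## 4 Probabilistic analysis

Our main result is the following. Throughout, $c$ denotes a sufficiently large absolute constant when it appears in a bound.

**Theorem 1** *Let $\mathcal S$ be $n$-bounded. Suppose some local algorithm with $T$ queries, possibly designed for $\mathcal S$, sees a solution of value at least $d$ in $G(\mathcal S)$ with probability at least $1/2$.*

*(a) A single local algorithm, given only $n$ and $T$, makes at most $(nT)^c$ queries and sees such a solution with probability at least $0.9$, provided every layer has at least $(nT)^c$ solutions.*

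*(b) Suppose $\mathcal S$ is fertile and has Strahler number at most $\sigma$. A single local algorithm, given only $n,T,\sigma$, does the same in time $(nT)^{c\sigma}$, provided every layer has at least $(nT)^{c\sigma}$ solutions.*

We derive it from a theorem on hidden trees, proved in Sections 5 and 6.

**Theorem 2** *Let $\epsilon\le1/2$. In each case below there is an algorithm that, with probability at least $1-\epsilon$, outputs particles occupying a $(T,\epsilon)$-closed set of an unknown hidden tree $H$ with at most $K$ nodes.*

*(a) $H$ belongs to a known finite family $\mathcal H$ that contains the subtrees rooted at the nodes of its members. The algorithm makes $\mathrm{poly}(K,T,1/\epsilon,\log|\mathcal H|)$ probes.*

*(b) $H$ has Strahler number at most $\sigma$. The algorithm takes time $(KT|\Sigma|/\epsilon)^{O(\sigma)}$.*

### 4.1 Analysis

We first replace $G(\mathcal S)$ by a random *forest*. Each start query creates a new vertex of the root layer. A vertex of a layer $C$ at depth $d\ge1$ has $e(d)$ up neighbors in the parent layer, counting its discoverer if it was discovered from above. For each child $D$, every vertex of $C$ also has an independent Poisson$(\lambda(D))$ number of new down neighbors in $D$.

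A seen but unqueried vertex is *fresh*. Given its layer, its new neighbors are independent of the past. We may assume no vertex is queried twice.

**Lemma 1** *If every layer has at least $cn^3Q^2$ solutions, the runs of a $Q$-query algorithm on $G(\mathcal S)$ and on the forest can be coupled to agree, layers included, with probability at least $0.98$.*

**Proof:** In the forest a query shows at most $2n$ new vertices in expectation. So at most $Z=200nQ$ are seen, except with probability $0.01$.

Let $M$ be the smallest layer size, and reveal the random choices of $G(\mathcal S)$ as they are needed. An unrevealed choice is uniform on the unqueried solutions of the parent layer. Consider a query of $x\in C$ when at most $Z$ solutions have been seen. A newly revealed edge leads to a seen solution, or two choices of $x$ coincide, with probability $O(nZ/M)$.

For each child $D$, the number of choices of unseen solutions of $D$ that hit $x$ is binomial. Its success probability is $O(1/M)$ and its mean is $\lambda(D)+O(nZ/M)$. So it is within $O(nZ/M)$ of Poisson$(\lambda(D))$ in total variation. Two choices of one solution of $D$ hit $x$ with probability $O(n^2/M)$.

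A start query repeats a solution with probability at most $Z/M$. Summing over children and queries gives $O(n^3Q^2/M)\le0.01$. $\square$

The *cluster* of a vertex $y$ of value $d$ consists of $y$ and all that can be discovered from it through vertices of value at least $d$. Its law depends only on the layer of $y$. Its *top* vertices, those of value $d$, all lie in that layer. Let $\psi(s)$ be the maximum, over layers, of the probability that a cluster is finite and has more than $s$ vertices.

**Lemma 2** *For every shape $\psi(s)=O(s^{-1/3})$. For fertile shapes $\psi(s)=O(\exp(-s/12))$.*

**Proof:** A finite cluster with $a$ top vertices and $b$ others has $a+b-1\ge3b$ edges. So if its size exceeds $s$, then $a>2s/3$.

The top vertices form a Galton–Watson process. Each has Poisson$(\mu)$ new down neighbors, and the cluster of each of these leads back up to at least two new top vertices. Dwass's formula [Dw69] states that $\Pr[a=m]=\Pr[S_m=m-1]/m$, where $S_m$ is the sum of $m$ independent offspring counts. Infinite counts can be truncated at $m$ without changing either side.

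Here $S_m$ is a sum of $X\sim\mathrm{Poisson}(m\mu)$ independent, identically distributed terms, each at least 2. Given the sequence of terms, at most one value of $X$ gives the sum $m-1$. Hence $\Pr[S_m=m-1]\le(m\mu)^{-1/2}$, and summing over $m>2s/3$ gives $O((s\mu)^{-1/2})$. Also, the cluster has more than one vertex with probability at most $\mu$. The smaller of these bounds is $O(s^{-1/3})$.

If $\mu\ge1$, then $S_m=m-1$ forces $X\le m/2$, which has probability at most $\exp(-m/8)$. Clusters of leaf layers are single vertices. $\square$

Given integers $s$ and $\Delta$, we define a hidden tree $H(\mathcal S)$ whose nodes are the layers. A probe at $C$ takes a fresh vertex of $C$, orders its new down neighbors at random, and picks $j$ uniformly from $\{1,\dots,\Delta\}$. If there is no $j$-th neighbor, the answer is the symbol *none*. Otherwise the answer depends on the cluster of that neighbor.

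- If it has at most $s$ vertices, the answer is its isomorphism type, with values relative to its root.
- If it is finite but larger, the answer is the symbol *large*.
- If it is infinite, a new particle is created at the neighbor's layer.

Counting plane trees with edges labelled up or down gives $|\Sigma|\le8^s+2$. The *value* of an answer is the depth of the new particle, or the largest value in the reported cluster.

**Lemma 3** *Any $Q$ probes of $H(\mathcal S)$ can be carried out on the forest in time $\mathrm{poly}(Q,s,n,\Delta)$, with error probability at most $0.02$. When an answer has value $d$, a solution of value $d$ is seen.*

**Proof:** By Lemma 2, choose $s'\ge s$ with $s'=O(s+Q^3)$ and $2Q\psi(s')\le0.01$.

A particle other than the root is represented by the neighbor $y$ that gave rise to it. To probe it, take a fresh vertex in the cluster of $y$. Move repeatedly to a new up neighbor until the value of $y$ is reached. This gives a fresh vertex in the layer of $y$. For the root, use a start query. Now follow the definition of a probe, but declare a cluster infinite once more than $s'$ of its vertices have been seen.

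Until a particle runs out of fresh vertices, this implements exactly a hidden tree that differs from $H(\mathcal S)$ by at most $\psi(s')$ per probe. Running out requires one of the $Q$ examined clusters to be finite and larger than $s'$. So the error is at most $2Q\psi(s')$. The expected time is polynomial, and we stop at 100 times its bound. $\square$

**Lemma 4** *Let $nT\psi(s)\le0.01$, $\Delta=400n^3sT$ and $T'=200nsT\Delta$. Any $T$-query algorithm $A$ on the forest can be simulated with $T'$ probes of $H(\mathcal S)$, with error probability at most $0.03$. Barring an error, if $A$ sees value $d\ge1$ then some answer has value at least $d$.*

**Proof:** We generate the forest lazily. Vertices outside reported clusters are *attached* to particles at their layers. Start vertices are attached to the root particle. New up neighbors of a vertex attached to $z$ are attached to the particle that created $z$.

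To *open* a vertex $x$ attached to $z$, probe $z$ a Poisson$(\Delta)$ number of times. Each reported cluster is hung below $x$, and the other up neighbors of its top vertices are attached to $z$. Each new particle, and each answer *large*, gives a *pending* down neighbor of $x$, which is attached to the new particle if there is one.

When $A$ queries a pending vertex $y$, we run *trials*. A trial opens $y$ and then further top vertices of its cluster. It is accepted as soon as a pending vertex appears or more than $s$ vertices of the cluster have been generated. If nothing is left to open before then, it is discarded and a new trial begins. When $A$ queries any other unopened attached vertex, we open it.

By Poisson thinning, an opening at $C$ gives Poisson$(\phi\lambda(D))$ down neighbors in each child $D$. Here $\phi=\mathbb E\min(X,\Delta)/\mathbb EX$ with $X\sim\mathrm{Poisson}(\mu(C))$. Consider first an ideal simulation in which $\phi=1$ and *large* also comes with a particle at the right layer. A trial is accepted exactly when its cluster has more than $s$ vertices. So pending vertices receive the correct conditional law, and the ideal simulation is exact.

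Let $\pi_D$ be the probability that a cluster of $D$ has more than $s$ vertices. A query by $A$ in the parent of $D$ shows, in expectation, $\lambda(D)\pi_D$ pending vertices of $D$. Each needs $1/\pi_D$ trials in expectation. So the expected number of trials is at most $nT$. A trial opens at most $s$ vertices, so the expected number of openings is at most $2nsT$.

There are three sources of error, each of probability at most $0.01$.

- More than $T'$ probes are needed. This is bounded by Markov's inequality.
- Some opening differs from the ideal one because $\phi<1$. This has probability at most $\mathbb E(X-\Delta)_+\le2n^2/\Delta$ per opening.
- $A$ sees a vertex that came from *large*. Each pending vertex of $D$ does so with probability at most $\psi(s)/\pi_D$, independently of the ideal forest. The total is at most $nT\psi(s)$.

The claim about values is immediate from the construction. $\square$

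**Proof of Theorem 1:** By Lemma 2 we can meet the hypothesis of Lemma 4 with $s=O((nT)^3)$ in case (a), and with $s=O(\log nT)$ in case (b).

In (a), let $\mathcal H$ consist of $H(\mathcal S')$ for all $n$-bounded shapes $\mathcal S'$. It contains the required subtrees, and $\log|\mathcal H|=O(n^2)$. In (b), $|\Sigma|=(nT)^{O(1)}$. In either case run the algorithm of Theorem 2 with parameters $T'$ and $\epsilon=0.01$. Then probe each output particle $20T'$ more times.

By Lemmas 1 and 4, some algorithm with $T'$ probes gets an answer of value at least $d$ with probability at least $0.45$. Suppose our set $V$ is closed. Then with probability at least $0.44$ that algorithm gets such an answer from a node of $V$. So at some node of $V$ a single probe gives one with probability at least $0.44/T'$. Our extra probes miss it with probability below $0.01$.

Lemmas 3 and 1 carry our algorithm over to $G(\mathcal S)$. The total failure probability is at most $0.06$. $\square$

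## 5 Learning the kinds

A *box* is any random object that answers probes. Formally, it is a random table listing the successive answers of every potential particle. Let $F_v$ be the box given by a particle at $v$.

An *experiment* $E$ is a randomized procedure that makes at most $T$ probes of a box and has finitely many possible outputs. Its output law on $F$ is $E(F)$. A *test* is an experiment with outputs 0 and 1, and then $E(F)$ also denotes the probability of 1. With $\|\cdot\|$ for total variation distance, put

$$\mathrm{dist}(F,F')=\max_E\|E(F)-E(F')\|.$$

We use the hybrid argument in the following form. Suppose that, in a run with $T$ probes, at most $T$ independent boxes are each replaced by a box within distance $\delta$. Then the outcome changes by at most $T\delta$. To see this, replace them one at a time and regard the rest of the run as an experiment.

The first lemma turns indistinguishability into a bound on all algorithms.

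**Lemma 5** *Let $V$ contain the root, all easy nodes, and the parents of its members. Form $H'$ by putting arbitrary boxes at the* frontier, *the nodes outside $V$ whose parents are in $V$. Suppose siblings of the same kind have boxes within distance $\delta$ in $H'$. Then $V$ is $(T,\,KT\eta+K^2T\delta)$-closed in $H$.*

**Proof:** $H$ and $H'$ behave alike until a particle is created at the frontier. So fix a frontier node $v$, with path $v_0,\dots,v_j$. It suffices to bound by $T\eta+KT\delta$ the probability that a $T$-probe algorithm reaches $v$ in $H'$. If some $p(v_i)<\eta$, it is at most $T\eta$. Otherwise $\rho(v)<\eta$, because $v$ is not easy.

Define world $i$ as follows. For each $k\le i$, whenever a probe at $v_{k-1}$ draws a child $w\ne v_k$ of the kind of $v_k$, the new particle is put at $v_k$ and invisibly *marked*. Marks are inherited. Let $P_i$ be the probability of creating an unmarked particle at $v$ in world $i$. We must bound $P_0$.

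Passing from world $i-1$ to world $i$ replaces boxes of such siblings $w$ by the box of $v_i$. In neither world do these boxes contain an unmarked particle at $v$. Hence $|P_i-P_{i-1}|\le T\delta$.

In world $j$, the redirections are independent of the positions of the particles and of all that the algorithm sees. Each particle at $v$ is unmarked with probability $\rho(v)$. So $P_j\le T\eta$. $\square$

The second lemma shows that guesses for the boxes are accurate once they are locally consistent.

**Lemma 6** *Give every node $v$ a box $G_v$. For $v$ in a set $V$, form $B_v$ from $F_v$ by cutting off the subtrees at some pairwise incomparable proper descendants $w$ and putting $G_w$ in their place. Suppose $\mathrm{dist}(G_v,B_v)\le\delta$ for all $v\in V$.*

*Let $F'_v=G_v$ for $v\notin V$. For $v\in V$, let $F'_v$ be $B_v$ with each $G_w$ replaced by $F'_w$. Then $\mathrm{dist}(G_v,F'_v)\le KT\delta$ for all $v$.*

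**Proof:** Start with $G_v$. In each round replace all current boxes $G_w$ with $w\in V$ by $B_w$. After $K$ rounds we have $F'_v$. An experiment meets at most $T$ of the boxes replaced in a round, so each round costs at most $T\delta$. $\square$

We need two standard tools.

*Rounding.* For an offset $\alpha$ uniform in $[0,\eta)$, let $[x]=\lfloor(x+\alpha)/\eta\rfloor$. Numbers with the same rounding differ by less than $\eta$. Fix $m$ numbers before choosing $\alpha$. With probability at least $1-2m\beta/\eta$, each of them has the same rounding as all numbers within $\beta$ of it.

*Estimation* [DL01, Chapter 6]. Suppose a distribution belongs to a known family of size $m$. From $O(\eta^{-2}\log(m/\zeta))$ samples one can choose a member within total variation distance $\eta$ of it, except with probability $\zeta$.

Now put $\eta=\epsilon/(27K^4T^3)$. The algorithm for Theorem 2(a) maintains a list of tests, initially empty, each with its own offset. The kind of a box $F$ is the vector of the numbers $[E(F)]$ over the list, and $\kappa(v)$ is the kind of $F_v$. We find the kind of a particle by running each test on it many times. No test ever makes more than $T$ probes, and this is what avoids the recursion.

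Let $\mathcal H_a$ be the set of members of $\mathcal H$ of kind $a$. The *guess* $G_a$ is the box that simulates a uniformly random member of $\mathcal H_a$. Write $G_v=G_{\kappa(v)}$, and note that $F_v\in\mathcal H_{\kappa(v)}$. Let $\bar p_u$ be the distribution of $u$ with each child replaced by its kind.

To *challenge* a particle at $v$ with an experiment $E$, compute an estimate $\hat P$ of $E(F_v)$ from the family $\{E(F):F\in\mathcal H\}$. Then propose the test that runs $E$ and outputs 1 if the result is more likely under $\hat P$ than under $E(G_v)$.

**"Go with one of each kind" algorithm with learned tests**

Run $\lfloor K\ln|\mathcal H|/\eta\rfloor+1$ stages, and output all particles kept in any stage. A stage has three phases.

- *Search.* Make $N$ descents from the root with the current kinds.
- *Inspection.* For each kept particle $x$, whose unknown node we call $u$, do the following.
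  1. Compute an estimate $\hat p$ of $\bar p_u$, from the family given by the roots of the members of $\mathcal H$. Let $\hat B$ be the box whose initial particle answers according to $\hat p$, where a draw of kind $a$ creates an independent copy of $G_a$.
  2. Find a deterministic experiment $E$ that outputs its whole view and attains $\mathrm{dist}(G_u,\hat B)$. This needs no probes.
  3. Let *slot $k$* mean the answer to the $k$-th probe of the initial particle, together with the box it creates, if any. For $k\le T$, define an experiment $E_k$ on a box $F$. It runs $E$, lets slot $k$ be a new particle with box $F$, and simulates all other slots as in $\hat B$.
  4. Challenge $x$ with $E$. Probe $x$ another $N$ times, and challenge every new particle with every $E_k$.
- *Update.* Add all proposed tests to the list, with new offsets.

### 5.1 Analysis

Assume for now that all kinds are computed correctly and all estimates are within $\eta$. Assume also that each search occupies all easy nodes, and that step 4 meets every child of probability at least $\eta$.

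Call a stage *quiet* if every challenge in it, of a particle at $v$ with an experiment $E$, satisfies $\|E(F_v)-E(G_v)\|\le5\eta$.

**Lemma 7** *Some stage is quiet.*

**Proof:** If a challenge violates the bound, the proposed test $E^*$ has $E^*(F_v)-E^*(G_v)>3\eta$. Members $F$ of $\mathcal H_{\kappa(v)}$ that still share the kind of $v$ after the update have $|E^*(F)-E^*(F_v)|<\eta$. Since $E^*(G_v)$ is the average over $\mathcal H_{\kappa(v)}$, at least a $2\eta$ fraction of that set is removed.

The potential $\sum_v\ln|\mathcal H_{\kappa(v)}|$ therefore drops by at least $\eta$. It starts at most $K\ln|\mathcal H|$, never increases, and is nonnegative. $\square$

**Lemma 8** *Let $u$ be the node of a particle kept in a quiet stage. Let $B_u$ be $F_u$ with each child $w$ replaced by $G_w$. Then $\mathrm{dist}(G_u,B_u)\le13KT\eta$.*

**Proof:** Coupling the draws from $\bar p_u$ and $\hat p$ gives $\mathrm{dist}(B_u,\hat B)\le T\eta$. Write $P=E(\hat B)$. By the choice of $E$ and quietness,

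$$\mathrm{dist}(G_u,\hat B)=\|E(G_u)-P\|\le5\eta+\|E(F_u)-P\|.$$

The slots are independent in both $F_u$ and $\hat B$, and $E$ is deterministic. So in each box the probability of a view $\omega$ is a product with one factor per slot, namely the probability that the slot gives the answers recorded in $\omega$.

For $P(\omega)>0$, let $r_k(\omega)$ be the ratio of the $k$-th factor in $F_u$ to that in $\hat B$. Let $P_k$ be the law of the view when slot $k$ is as in $F_u$ and the others are as in $\hat B$. Then

$$\|E(F_u)-P\|=\sum_\omega P(\omega)\Bigl(1-\prod_kr_k(\omega)\Bigr)_+\le\sum_k\sum_\omega P(\omega)\bigl(1-r_k(\omega)\bigr)_+=\sum_k\|P_k-P\|.$$

Each term on the right has just one real slot, which is why the algorithm can examine it with a known experiment. Change slot $k$ of $\hat B$ to a slot of $B_u$, at a cost of $\eta$, and condition on the draw at $u$. This gives

$$\|P_k-P\|\le\eta+\sum_{w\in\mathrm{Child}(u)}p(w)\,\|E_k(F_w)-E_k(G_w)\|\le\eta+5\eta+K\eta,$$

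since every child with $p(w)\ge\eta$ was challenged with $E_k$. In total,

$$\mathrm{dist}(G_u,B_u)\le T\eta+5\eta+T(K+6)\eta\le13KT\eta.\qquad\square$$

**Proof of Theorem 2(a):** Let $V$ be the set of nodes of the particles kept in a quiet stage. Put the guesses $G_w$ at its frontier. By Lemmas 8 and 6, the box of each node of the resulting $H'$ is within $13K^2T^2\eta$ of its guess. Nodes of the same kind have the same guess, so Lemma 5 applies with $\delta=26K^2T^2\eta$. Hence $V$, and every set containing it, is $(T,\epsilon)$-closed.

It remains to justify our assumptions. The number $m$ of tests and the total number of sampling steps are polynomial in $K,T,1/\epsilon,\log|\mathcal H|$ and $\log(1/\zeta)$. Take $\beta=\epsilon\eta/(4mK)$. Except with probability $\epsilon/2$, estimates within $\beta$ give the right rounding for every test and node. Such an estimate takes $O(\beta^{-2}\log(1/\zeta))$ runs. A small enough inverse polynomial $\zeta$ makes all remaining failures total at most $\epsilon/2$. $\square$

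## 6 Running time

The last algorithm searches through $\mathcal H$ and through all experiments. For Theorem 2(b) we define the kinds explicitly. The definition is recursive, but each round handles a whole path, so only $\sigma$ rounds are needed.

Put $\eta=\epsilon/(11K^4T^3|\Sigma|)$ and let $\kappa_0$ be constant. Given $\kappa=\kappa_{r-1}$, define $\kappa_r$ in two steps, each with a new offset. Vectors are rounded entrywise.

- Let $\kappa'(u)=(\kappa(u),[\bar p_u])$, where $\bar p_u$ is taken with respect to $\kappa$.
- For a word $\omega$ of $\kappa'$-kinds, let $a_u(\omega)$ be the probability that a $\kappa$-descent from $u$ keeps a particle whose path below $u$ spells $\omega$. Let $\kappa_r(u)=(\kappa'(u),[a_u])$.

The algorithm makes $N$ descents from the root with $\kappa_\sigma$ and outputs the kept particles.

Each vector has at most $K+|\Sigma|$ nonzero entries. Zero entries are estimated exactly, round to zero, and are not stored. We choose $\beta$ and $\zeta$ as before, so that the total failure probability is at most $\epsilon$. Both $1/\beta$ and $\log(1/\zeta)$ are polynomial, since we may assume $\sigma\le K$. One evaluation of $\kappa_r$ then takes polynomially many evaluations of $\kappa_{r-1}$. The total time is $(KT|\Sigma|/\epsilon)^{O(\sigma)}$.

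### 6.1 Analysis

The *rank* of $v$ is the least $r\ge1$ such that $\kappa_r(v)=\kappa_r(u)$ for some node $u$ of Strahler number at most $r$. It is at most the Strahler number of $v$. Fix such a $u$, depending only on $r$ and $\kappa_r(v)$.

We define guesses by induction on the rank. Let $v$ have rank $r$, and call nodes of smaller rank *settled*. Since each $\kappa_i$ determines the earlier ones, being settled depends only on the $\kappa_{r-1}$-kind. Form $B_v$ from $F_v$ by cutting at the first settled proper descendants $w$ and putting $G_w$ there. Form $G_v$ in the same way from $F_u$.

Thus $G_v$ depends only on $r$ and $\kappa_r(v)$. Likewise, the guess of a settled node depends only on its $\kappa_{r-1}$-kind.

**Lemma 9** $\mathrm{dist}(G_v,B_v)\le5KT|\Sigma|\eta$.

**Proof:** Write $\kappa=\kappa_{r-1}$. Nodes of Strahler number below $r$ are settled. So $u$ and each of its descendants have at most one unsettled child. Let $u=u_0,\dots,u_j$ be the maximal path through unsettled children of probability at least $\eta$.

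For $i\ge1$, $u_i$ has no sibling of its own $\kappa$-kind. So for $\omega=\kappa'(u_1)\cdots\kappa'(u_j)$, formula (1) gives $a_u(\omega)\ge1-\eta$. As $\kappa_r(v)=\kappa_r(u)$, we get $a_v(\omega)\ge1-2\eta$.

Let $Y_0=v$. Draw $Y_i$ from the children of $Y_{i-1}$, conditioned on having kind $\kappa(u_i)$, and leave it undefined if this is impossible. By (1), the descent from $v$ keeps any given path with these kinds with at most the probability that $Y$ follows it. Also $\kappa'(v)=\kappa'(u)$. Therefore

$$\Pr[\,Y_i\text{ is defined and }\kappa'(Y_i)=\kappa'(u_i)\text{ for all }0\le i\le j\,]\ge1-2\eta.\tag{2}$$

Run an experiment on $G_v$, and give each particle at $u_i$ a *shadow* node. The initial particle has shadow $v$. A new particle gets its shadow from that of its creator by one step of $Y$. The shadows do not affect the run. So by (2), the probability that some shadow is undefined or has the wrong $\kappa'$-kind is at most $2T\eta$. The probability of drawing an unsettled child of $u_j$ is at most $T\eta$.

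Until one of these events occurs, couple the run with a run on $B_v$ whose particles sit at the shadows. For a particle at $u_i$ with shadow $y$, the vectors $\bar p_{u_i}$ and $\bar p_y$ have the same rounding. So the two draws can be made to agree except with probability $(K+|\Sigma|)\eta$. When they agree, both runs get the same symbol, or the same guess of a settled node, or a new particle and its shadow.

The total failure probability is at most $T(K+|\Sigma|+3)\eta\le5KT|\Sigma|\eta$. $\square$

**Proof of Theorem 2(b):** Apply Lemma 6 with $V$ the set of all nodes, so that $F'_v=F_v$. This gives $\mathrm{dist}(G_v,F_v)\le5K^2T^2|\Sigma|\eta$. Nodes of the same $\kappa_\sigma$-kind have the same guess, so they are within $10K^2T^2|\Sigma|\eta$ of each other. Lemma 5, with $H'=H$, shows that the occupied set is $(T,\epsilon)$-closed. $\square$

## 7 Combinatorial properties

We now return to the question of which conditions on the tree are necessary.

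Call two sibling layers *$\tau$-alike* if no algorithm making $\tau$ queries inside a cluster can tell which of the two layers it came from with advantage more than $1/\tau$. This depends only on the shape. Let $L_\tau(C)$ be the total size of the siblings that are $\tau$-alike to $C$, including $C$ itself.

A path $C_0,\dots,C_j$ from the root is *$\tau$-passable* if

$$\frac{|C_i|}{|C_{i-1}|}\ge\frac1\tau\quad(1\le i\le j)\qquad\text{and}\qquad\prod_{i=1}^j\frac{|C_i|}{L_\tau(C_i)}\ge\frac1\tau.$$

Unlike balance, this allows a layer to be an exponentially small part of its level.

**Theorem 3** *Let $\mathcal S$ be $n$-bounded, let $\tau\ge n$, and suppose every layer has at least $\tau^c$ solutions.*

*(a) If a local algorithm with $T\le\tau/(10n)$ queries sees a solution of $C_j$ with probability at least $1/2$, then the path to $C_j$ is $\tau$-passable.*

*(b) If $\mathcal S$ is fertile and the path is $\tau$-passable, then some local algorithm with $\tau^{O(1)}$ queries sees a solution of $C_j$ with probability at least $1/2$.*

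**Proof:** By Lemma 1 we may work in the forest.

(a) The algorithm succeeds with probability at least $0.48$. To do so it must discover a down neighbor in every $C_i$, $i\ge1$. So $T\lambda(C_i)\ge0.48$, which gives the first condition.

For the second we follow Lemma 5. In world $i$, for each $k\le i$, every new down neighbor in a layer $D\ne C_k$ that is $\tau$-alike to $C_k$ is replaced by one in $C_k$, and its whole cluster is marked. Consider the probability of seeing an unmarked vertex of $C_j$. Consecutive worlds differ in clusters that contain no such vertex, and at most $T$ of these clusters are queried. So the probability changes by at most $T/\tau$ at each step.

In world $j$ the replacements are independent of the view. A vertex of $C_j$ lies in the clusters of exactly $j$ vertices discovered from above, one at each level. It is therefore unmarked with probability $\rho=\prod_i|C_i|/L_\tau(C_i)$. The expected number of vertices seen is at most $2nT$. Hence $0.48\le2nT\rho+nT/\tau$, and so $\rho\ge1/\tau$.

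(b) Let $\theta_D$ be the probability that a cluster of $D$ is infinite. For a non-leaf layer, the offspring count in Lemma 2 dominates twice a Poisson(1) variable. Since $\exp(1/4-1)<1/2$, we get $\theta_D\ge1/2$. Also, $\tau$ queries decide whether a cluster has more than $\tau$ vertices. So the values of $\theta$ for $\tau$-alike layers differ by at most $1/\tau+\psi(\tau)=O(1/\tau)$.

Use particles as in Lemma 3, with $s=\Delta=1$. A probe at $C_{i-1}$ creates a particle at $D$ with probability proportional to $|D|\theta_D$. For $D=C_i$ with $i<j$, this probability is $\Omega(1/(n\tau))$.

A particle supplies fresh vertices, and hence independent clusters, of its layer. By repeating the distinguishing algorithms on these, we get a check of polynomial cost that accepts $C_i$ and rejects all siblings not $\tau$-alike to it, with negligible error. From $C_{i-1}$, move to the first accepted particle. Up to that error, it is at $C_i$ with probability at least

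$$(1+O(1/\tau))^{-1}\,|C_i|/L_\tau(C_i).$$

Since $j\le\tau$, we reach $C_{j-1}$ with probability $\Omega(1/\tau)$. There, querying $O(\tau)$ fresh vertices shows a vertex of $C_j$ with constant probability. Repeat the whole attempt $O(\tau)$ times, with a polynomial cutoff for each. $\square$

Combining Theorems 3(b) and 1, the value at the end of a passable path of a fertile shape with large enough layers can be reached without knowing the shape.

## 8 "Go with one of each kind" can beat "Go with the winners"

Recall the algorithm for layered graphs in [DI96, Section 2]. Each stage resamples the particles in proportion to their down degrees, and then moves each to a random down neighbor.

**Theorem 4** *For all large $h$ there is an $h^2$-bounded shape of depth $h$ with the following property. "Go with the winners", started in the root layer with at most $2^{h/10}$ particles, finds the optimum with probability at most $0.03$. The algorithm of Theorem 1(b) finds it in time $h^{O(1)}$ with probability at least $0.9$.*

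**Proof:** Take a spine $C_0,\dots,C_h$ with $|C_i|=8^{2h-i}$, and let $e(d)=8h$. For $1\le i<h$, give $C_i$ a sibling of the same size. This sibling begins a *leg*, a path that shrinks by a factor $3/4$ per level and ends at depth $h-1$.

The shape is fertile, has Strahler number 2, and all layers have at least $8^h$ solutions. At depths up to $h-2$, the mean down degree is $2h$ on the spine and $6h$ on the legs. In the forest, the threshold $4h$ misclassifies a vertex at these depths with probability at most $\exp(-h/3)$.

Always moving to a down neighbor of down degree between 1 and $4h$ finds the optimum with $O(h^2)$ queries, with probability $1-o(1)$ in the forest. So Lemma 1 and Theorem 1(b) give the second claim.

With probability $1-o(1)$, "Go with the winners" meets no misclassified vertex. Until it does, resampling does not increase the expected fraction of particles on the spine, and each of the first $h-1$ moves halves it. So some particle reaches $C_{h-1}$ with probability at most $2^{h/10}2^{-(h-1)}+o(1)$. Lemma 1 completes the proof. $\square$

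## 9 Conclusions and Future Research

On random search graphs with a tree decomposition of polynomial size, polynomial degrees and large layers, one algorithm achieves the best tradeoff between queries and value, up to a polynomial. Balance is not necessary for local search. What is necessary is a sufficient share among indistinguishable siblings along a path that does not shrink too abruptly, and for fertile shapes this is also enough.

We have not bounded the computation between queries in Theorem 1(a), and Theorem 1(b) is only quasi-polynomial for general trees. It is open whether polynomial time is possible for all trees.

The assumption of large layers prevents a competitor from recognizing a layer by meeting the same solution twice. We would like to remove it. We would also like to know for which natural problems the tests of Section 6 separate the components of the search graph. Graph bisection, where "Go with the winners" has been analyzed [DI98], is a natural place to start.
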